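\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Nc}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Ec}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\title{Linear-Gaussian Particle Filtering with Small Noise:\\ Unstable Zeros and Required Sample Size}
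\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one step of linear-Gaussian filtering, the optimal proposal needs a bounded number of samples as the observation noise level $r$ tends to zero. We determine when this survives iteration. We consider detectable and stabilizable models whose model noise, possibly singular, excites all $k$ observed directions, with data drawn from the model. Suppose that the model has $n\ge1$ zeros outside the unit circle and none on it. Then, at a horizon of order $\log(1/r)$, the number of particles that is necessary and sufficient to approximate the posterior on paths has order $r^{-n}$ for the optimal proposal and $r^{-n-k}$ for the standard one. No proposal or resampling rule with bounded lookahead improves on $r^{-n}$, and we find the sharp trade-off between lookahead and sample size. Scalar observations of a $d$-dimensional state can give $n=d-1$, although the $\chi^2$-divergence of the optimal proposal has mean at most $4$ at every step.
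\end{abstract}

\section{Introduction}

A particle filter approximates a sequence of Bayesian updates by importance sampling, each update reusing the samples left by the previous one. For a single update, the error is controlled by the $\chi^2$-divergence between target and proposal \cite{APSS}. Sanz-Alonso and Wang computed this divergence for one linear-Gaussian filtering step with $k$ observations and noise level $r$. As $r\to0$, it grows like $r^{-k}$ for the standard proposal and stays bounded for the optimal proposal \cite[Proposition 4.2]{SW}. This paper determines how far that conclusion extends when the step is repeated.

We consider a signal $v_t\in\R^d$ and data $y_t\in\R^k$ generated by
\begin{equation}\label{eq:model}
\begin{aligned}
v_t&=Mv_{t-1}+\xi_t, &\qquad \xi_t&\sim\Nc(0,Q+q^2I), \qquad v_0\sim\Nc(0,P),\\
y_t&=Hv_t+\zeta_t, &\qquad \zeta_t&\sim\Nc(0,r^2R),
\end{aligned}
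\end{equation}
for $1\le t\le T$. The initial state and the noises are independent, $P,R\succ0$ and $Q\succeq0$. The noise levels satisfy $0<r\le1$ and $0\le q\le1$, and we set
\[\eps:=\max\{q,r\}.\]
The one-step result is stated for $Q\succ0$, but the bound for the optimal proposal only needs $HQH'\succ0$, and we work under this weaker condition. Singular model noise is common in time series, tracking and geophysics \cite{MC}. The parameter $q$ lets us also cover noise that is positive definite but nearly singular.

The answer depends on the \emph{unstable zeros} $z_1,\dots,z_n$ of the model, defined in Section \ref{sec:3}. If $Q$ has rank $k$, they are the eigenvalues of modulus greater than one of $(I-QH'(HQH')^{-1}H)M$. Suppose that the model is detectable and stabilizable, that $n\ge1$, and that no zero lies on the unit circle. We show that, at a horizon $T_\eps$ of order $\log(1/\eps)$, the required sample size is, up to constant factors,
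\begin{equation}\label{eq:summary}
\underbrace{r^{-k}\eps^{-n}}_{\text{standard proposal}},\qquad
\underbrace{\eps^{-n}}_{\text{optimal proposal}},\qquad
\underbrace{\prod_{j=1}^n\max\bigl\{1,\eps^{-1}|z_j|^{-L}\bigr\}}_{\text{best method with lookahead }L}.
\end{equation}
The last expression is written for simple zeros. Theorem \ref{thm:main} treats multiple zeros and other horizons.

The mechanism can be seen in the model $y_t=w_t+2w_{t-1}+\zeta_t$, where the $w_t$ are independent standard Gaussians. Past data leave $w_t$ uncertain at order one, whereas future data determine it to within order $r$. A particle that is wrong about $w_t$ can fit the next observation, but only by doubling its error. Each step therefore discards a moderate fraction of the ensemble, and only particles that were right to within order $r$ have useful descendants. A filter cannot know in advance which ones these will be.

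Three lines of earlier work bear on this result. First, the optimal proposal has been studied in detail over one assimilation step \cite{SBM,APSS,SW}. Over many steps, Kelly and Stuart \cite{KS} prove small-noise accuracy with a fixed ensemble, assuming that the mean of the proposal is a contraction. Filters for low and degenerate observation noise are constructed in \cite{ZBCJK}. In a model with quantized data, Magland \cite{Mag} reports a collapse that is driven by error amplification and is not detected by the effective sample size.

Second, lookahead and block proposals are established remedies for informative data \cite{DBS,LCL}. Golowich et al.\ \cite{Gol} construct problems on which every method without lookahead needs nearly $\log T$ particles, and they ask whether lookahead can help. For the models \eqref{eq:model}, the last formula in \eqref{eq:summary} says by how much it helps.

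Third, it is classical that unstable zeros prevent perfect filtering in the noiseless limit \cite{KwS,BSMK}. They also govern invertibility in econometrics \cite{FRSW}, and reduced-search detectors are known to favor channels without them \cite{DH}. We take the relevance of the zeros from this literature. To our knowledge, the sample sizes \eqref{eq:summary} are new.

\subsection*{Aims, Contributions and Outline}

Our aim is to obtain upper and lower bounds that match in their dependence on the noise. All statements concern data drawn from \eqref{eq:model}.
\begin{itemize}
\item Section \ref{sec:2} bounds the required sample size on both sides by the information that unread data carry about a stored state. The upper bound uses the usual martingale decomposition \cite{DM}, and the divergences in it are those of the asymptotic variance \cite{JD}. The lower bound uses an indicator test function, as in \cite{CD,SW}.
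\item Section \ref{sec:3} computes this information. When no zero lies on the unit circle, Theorem \ref{thm:info} gives it up to an additive constant that is uniform in time and in both noise levels.
\item Section \ref{sec:4} contains the main result, Theorem \ref{thm:main}. Its lower bound holds for every method that fixes its particles after a given delay, and it concerns the posterior on paths and properly weighted likelihood estimates. We then show that the standard and optimal filters also fail on the current state, at the cost of a logarithmic factor in the threshold. For the optimal filter this uses one further spectral condition, which is automatic in the setting of \eqref{eq:summary} when $Q$ has rank $k$. Examples close the paper.
\end{itemize}

\section{Sequential Importance Sampling and $\chi^2$-divergence}\label{sec:2}

Subsection \ref{ssec:methods} defines the methods and the error criterion. Subsection \ref{ssec:gauss} records two facts about a single Gaussian update, which Subsection \ref{ssec:bounds} turns into conditions on the sample size.

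\subsection{Filtering Setting and Particle Methods}\label{ssec:methods}

Write $y=y_{1:T}$, and let $\mu$ be the law of $v_{0:T}$ given $y$. For $T=1$ this is the target in \cite[Section 4]{SW}. We measure a random approximation $\mu^N$ by the worst-case error used there, averaged over the data:
\[
\err:=\E\Bigl[\sup_{|\varphi|_\infty\le1}\E\bigl[(\mu^N(\varphi)-\mu(\varphi))^2\bigm|y\bigr]\Bigr]\in[0,4].
\]
Fix an integer $L$ with $-1\le L<T$, and let $\Tc:=\{t\ge0:\ 0\le t+L<T\}$.

\begin{definition}\label{def:method}
A \emph{method with $N$ particles and lookahead $L$} is a randomized algorithm that returns a probability measure $\mu^N$ on paths with the following property. For each $t\in\Tc$, the marginal of $v_t$ under $\mu^N$ is supported on $N$ points that are functions of $y_{1:t+L}$ and of randomness independent of the model. The method is \emph{properly weighted} if it also returns a likelihood estimate $\hat p\ge0$ such that $Z^N:=\hat p/p(y)$ satisfies $\E[Z^N\mu^N(\varphi)\mid y]=\mu(\varphi)$ for all bounded $\varphi$.
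\end{definition}

The definition allows any proposals, auxiliary weights and resampling rules that respect the lookahead. It also allows block or Markov chain moves of the last $L+1$ states. It excludes algorithms, such as the Kalman smoother, that never commit to finitely many values of a past state.

Our upper bounds concern one such method, which we call the \emph{filter with lookahead $L$}. For $1\le s\le T$ let $X_s:=v_{0:s-L-1}$, which is empty if $s\le L$, and let $X_{T+1}:=v_{0:T}$. Let $\pi_s$ be the law of $X_s$ given $y_{1:s-1}$, and define
\[
g_s(x):=\frac{p(y_s\mid X_s=x,\,y_{1:s-1})}{p(y_s\mid y_{1:s-1})},\qquad
\Kc_s(x,\cdot):=\text{law of $X_{s+1}$ given $X_s=x$ and $y_{1:s}$}.
\]
Bayes' rule gives $\pi_{s+1}(f)=\pi_s(g_s\Kc_sf)$, and $\pi_{T+1}=\mu$. Starting from $\pi_1^N=\pi_1$, the filter iterates
\[
X_s^{(1)},\dots,X_s^{(N)}\stackrel{\text{i.i.d.}}{\sim}\pi_s^N,\qquad
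\pi_{s+1}^N:=\frac{\sum_i g_s(X_s^{(i)})\,\Kc_s(X_s^{(i)},\cdot)}{\sum_i g_s(X_s^{(i)})}.
\]
Its output is $\mu^N:=\pi_{T+1}^N$, and the usual likelihood estimate corresponds to $Z^N=Z_T$, where
\[
Z_s:=\prod_{j=1}^s\frac1N\sum_{i=1}^Ng_j(X_j^{(i)}).
\]
For $L=-1$ this is the \emph{standard}, or bootstrap, filter. For $L=0$ it is the \emph{optimal} filter in its fully adapted form \cite{PS}. For $L\ge1$ it is exact lookahead sampling \cite{LCL}.

\subsection{$\chi^2$-divergence in a Gaussian Update}\label{ssec:gauss}

We write $\I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

\begin{lemma}\label{lem:gauss}
Let $v\in\R^d$, $Y$ and $\widetilde Y$ be jointly Gaussian, with $\I:=\I(v;\widetilde Y\mid Y)<\infty$. Let $\pi$ be the law of $v$ given $Y$, let $\nu$ be its law given $(Y,\widetilde Y)$, and let $\rho:=d_{\chi^2}(\nu\|\pi)+1$.
\begin{enumerate}
\item[(i)] For $0<\alpha<1$, we have $\E\rho^\alpha\le(1-\alpha)^{-d/2}e^{\alpha\I}$.
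\item[(ii)] For $\kappa\ge1$ there is a set $\Bc\subset\R^d$, determined by $(Y,\widetilde Y)$, with $\nu(\Bc^c)\le de^{-\kappa^2/2}$ and
\[\Prob(u\in\Bc)\le(4\kappa)^de^{-\I}\]
for every $u$ that is a function of $Y$ and of independent randomness.
\end{enumerate}
\end{lemma}

\begin{proof}
Diagonalize the two covariances simultaneously on the support of $\pi$. This gives at most $d$ affine coordinates, determined by $Y$, in which $\pi$ is standard Gaussian and
\[
\nu=\bigotimes_i\Nc\Bigl(m_i,\frac1{1+\lambda_i}\Bigr),\qquad m_i=\Bigl(\frac{\lambda_i}{1+\lambda_i}\Bigr)^{1/2}\gamma_i .
\]
Here the $\gamma_i$ are independent standard Gaussians and $e^{2\I}=\prod_i(1+\lambda_i)$. The Gaussian formula \cite[Proposition 3.6]{SW} reads
\begin{equation}\label{eq:rho}
\rho=\prod_i\frac{1+\lambda_i}{\sqrt{1+2\lambda_i}}\exp\Bigl(\frac{\lambda_i\gamma_i^2}{1+2\lambda_i}\Bigr),\qquad \E\rho=e^{2\I}.
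\end{equation}
Hence $\rho\le e^{\I}\prod_ie^{\gamma_i^2/2}$, which gives (i).

For (ii), extend the coordinates affinely to $\R^d$, and let $\Bc$ be the set where $|x_i-m_i|\le\kappa(1+\lambda_i)^{-1/2}$ for all $i$. The bound on $\nu(\Bc^c)$ is a union bound. The event $\{v\in\Bc\}$ has probability at least $2^{-d}$ and is independent of $\{u\in\Bc\}$. If both events occur, then $|u_i-v_i|\le2\kappa(1+\lambda_i)^{-1/2}$ for all $i$. Given $(Y,u)$, the $v_i$ are independent with densities at most $1/2$, so this has probability at most $(2\kappa)^de^{-\I}$.
\end{proof}

We use fractional moments because the mean $e^{2\I}$ of $\rho$ would give the wrong exponent.

\subsection{Sufficient and Necessary Sample Size}\label{ssec:bounds}

Both conditions are expressed through
\[
\I_t:=\I(v_t;\,y_{t+L+1:T}\mid y_{1:t+L}),\qquad t\in\Tc .
\]

\begin{proposition}[Sufficient Sample Size]\label{prop:suff}
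The filter with lookahead $L$ is properly weighted. For $0<\alpha<1$ it satisfies
\[
\err+\E\min\{1,(Z^N-1)^2\}\le10\sqrt S,\qquad S:=(1-\alpha)^{-d/2}\sum_{t\in\Tc}\Bigl(\frac{e^{\I_t}}N\Bigr)^\alpha .
\]
\end{proposition}

\begin{proof}
By construction,
\begin{equation}\label{eq:onestep}
Z_s\,\pi_{s+1}^N(f)=Z_{s-1}\,\frac1N\sum_i(g_s\Kc_sf)(X_s^{(i)}).
\end{equation}
Induction on $s$ gives
\begin{equation}\label{eq:unbiased}
\E[Z_{s-1}\pi_s^N(f)\mid y]=\pi_s(f)\qquad\text{for }f\ge0 .
\end{equation}
The case $s=T+1$ is proper weighting.

Let $|\varphi|_\infty\le1$, and define $h^\varphi_{T+1}:=\varphi$ and $h_s^\varphi:=g_s\Kc_sh^\varphi_{s+1}$. Then
\[
|h_s^\varphi(x)|\le h_s^1(x)=\frac{p(y_{s:T}\mid X_s=x,\,y_{1:s-1})}{p(y_{s:T}\mid y_{1:s-1})}.
\]
If $X_s$ is nonempty, the Markov property shows that $h_s^1$ depends only on the last state $v_t$, where $t=s-L-1\in\Tc$. Therefore $\rho_t:=\pi_s((h_s^1)^2)$ is the quantity $\rho$ of Lemma \ref{lem:gauss} for $v=v_t$, $Y=y_{1:t+L}$ and $\widetilde Y=y_{t+L+1:T}$.

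Under the joint law of data and particles, $(Z_s)$ is a nonnegative martingale with mean one. Indeed, the $X_s^{(i)}$ are generated from $y_{1:s-1}$, and $g_s(x)$ integrates to one against $p(y_s\mid y_{1:s-1})$. For $a\ge1$, the time $\sigma:=\min\{s:Z_s>a\}$ thus satisfies $\Prob(\sigma\le T)\le1/a$.

Now condition on $y$. By \eqref{eq:onestep}, $U_s^\varphi:=Z_s\pi_{s+1}^N(h_{s+1}^\varphi)$ is a martingale for the filtration of the particles. It starts at $\mu(\varphi)$ and ends at $Z^N\mu^N(\varphi)$. Its increment at step $s$ vanishes if $X_s$ is empty, and otherwise has conditional variance at most $Z_{s-1}^2\pi_s^N((h_s^1)^2)/N$. Since $Z_{s-1}\le a$ on $\{\sigma\ge s\}$, equation \eqref{eq:unbiased} gives
\[
\E\bigl[(U^\varphi_{T\wedge\sigma}-\mu(\varphi))^2\bigm|y\bigr]\le\frac aN\sum_{t\in\Tc}\rho_t .
\]
Moreover $|\mu^N(\varphi)-\mu(\varphi)|\le|U_T^\varphi-\mu(\varphi)|+|U_T^1-1|$. Hence
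\[
\err\le\frac4a+4\,\E\min\Bigl\{1,\frac aN\sum_t\rho_t\Bigr\}
\le\frac4a+4a\sum_t\E\Bigl(\frac{\rho_t}N\Bigr)^\alpha\le\frac4a+4aS .
\]
In the same way, $\E\min\{1,(Z^N-1)^2\}\le1/a+aS$. If $S\le1$, take $a=S^{-1/2}$. If $S>1$, the claim is trivial.
\end{proof}

\begin{proposition}[Necessary Sample Size]\label{prop:nec}
Let $t\in\Tc$ and $\kappa\ge1$. There is a set $\Bc$, determined by $y$, with $\mu(v_t\notin\Bc)\le de^{-\kappa^2/2}$, such that every method with $N$ particles and lookahead $L$ satisfies
\[
\Prob\bigl(\mu^N(v_t\in\Bc)>0\bigr)\le(4\kappa)^dNe^{-\I_t}.
\]
If the method is properly weighted, then for every $a>0$,
\begin{equation}\label{eq:Zsmall}
\Prob(Z^N\ge a)\le(4\kappa)^dNe^{-\I_t}+\frac da\,e^{-\kappa^2/2}.
\end{equation}
\end{proposition}

\begin{proof}
The first bound follows by applying Lemma \ref{lem:gauss}(ii) to each of the $N$ points at time $t$. If none of them lies in $\Bc$, then $Z^N=Z^N\mu^N(v_t\notin\Bc)$. The right side has mean at most $de^{-\kappa^2/2}$, and Markov's inequality gives \eqref{eq:Zsmall}.
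\end{proof}

\section{Unstable Zeros and Information in Future Data}\label{sec:3}

It remains to evaluate $\I_t$. Subsection \ref{ssec:zeros} defines the zeros and a function $\Phi$ built from them. Subsection \ref{ssec:energy} constructs perturbations of the signal that are hard to detect, and Subsection \ref{ssec:info} uses them to compare the information with $\log\Phi$.

\subsection{Zeros of the Model}\label{ssec:zeros}

The following is assumed in the rest of the paper. A matrix is called stable if its spectral radius is less than one.

\begin{assumption}\label{ass}
We have $HQH'\succ0$. The model is detectable and stabilizable: there are matrices $G_1,G_2$ such that $M-G_1H$ and $M-QG_2$ are stable.
\end{assumption}

The second condition holds whenever $M$ is stable. From now on $c,C>0$ denote constants that depend only on $M,H,P,Q,R$, and $\asymp$ denotes equality up to such constants. In particular, they do not depend on $q,r,t,T,L$ or $N$.

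For $q=r=0$, the optimal proposal moves a particle $u$ to a draw from $\Nc(Fu+Ky_t,D)$, where
\[
K:=QH'(HQH')^{-1},\qquad F:=(I-KH)M,\qquad D:=(I-KH)Q .
\]
Note that $HF=0$ and $HD=0$. Let $\mathcal V$ be the span of the ranges of $F^jD$, $j\ge0$. This $F$-invariant subspace consists of the directions that the noise of the proposal can reach.

\begin{definition}
The \emph{zeros} of the model are the eigenvalues of the map induced by $F$ on $\R^d/\mathcal V$. The \emph{unstable zeros} $z_1,\dots,z_n$ are those of modulus greater than one, listed with algebraic multiplicity.
\end{definition}

Away from the origin, these are the invariant zeros of $(M,Q^{1/2},H)$ in the sense of control theory. Since $HF=0$ and $HD=0$, at least $k$ zeros vanish, so $n\le d-k$. Projecting $\R^d/\mathcal V$ onto the spectral subspace of the unstable zeros gives a surjection $\Lambda:\R^d\to\R^n$ and a matrix $A$ with eigenvalues $z_j$ such that
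\begin{equation}\label{eq:Lambda}
\Lambda F=A\Lambda,\qquad\Lambda D=0 .
\end{equation}
We choose coordinates on $\R^n$ so that $\theta:=\|A^{-1}\|<1$. For $J\ge0$ define
\[
V_J:=\eps^2I+A^{-J}(A^{-J})',\qquad\Phi(J):=(\det V_J)^{-1/2},\qquad T_\eps:=\min\{J\ge0:\|A^{-J}\|\le\eps\}.
\]
If $n=0$ we take $\Phi(J)=1$ and $T_\eps=0$. In all cases we set $\Phi(-1):=r^k$.

By the Jordan decomposition, the singular values of $A^{-J}$ agree with the numbers $|z_j|^{-J}$ up to factors polynomial in $J$, and up to constants if $A$ is diagonalizable. With the same precision,
\begin{equation}\label{eq:Phiapprox}
\Phi(J)\approx\prod_{j=1}^n\min\{|z_j|^J,\eps^{-1}\}.
\end{equation}
For $n\ge1$, it also follows that $T_\eps\sim\log(1/\eps)/\log\min_j|z_j|$ as $\eps\to0$.

\begin{lemma}\label{lem:Phi}
For $J\ge0$ we have $\Phi(J)\le\Phi(J+1)\le C\Phi(J)$. Moreover $\Phi(0)\asymp1$, and $\Phi(J)\asymp\eps^{-n}$ for $J\ge T_\eps$. For $0<\alpha<1$,
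\[
\sum_{J=0}^T\Phi(J)^\alpha\le C_\alpha\bigl(1+(T-T_\eps)_+\bigr)\Phi(T)^\alpha .
\]
\end{lemma}

\begin{proof}
We may assume $n\ge1$. Let $s_1(J)\ge\dots\ge s_n(J)$ be the singular values of $A^{-J}$. Then $\Phi(J)=\prod_j(\eps^2+s_j(J)^2)^{-1/2}$ and $s_j(J)/\|A\|\le s_j(J+1)\le\theta s_j(J)$. This gives every claim but the last. If $J\le J'\le T_\eps$, then $s_1(J')\ge\eps/\|A\|$, and comparing the first factors gives $\Phi(J)\le C\theta^{J'-J}\Phi(J')$. So the terms up to $J'=\min\{T,T_\eps\}$ are dominated by a geometric series. Each remaining term is at most $\Phi(T)^\alpha$.
\end{proof}

\subsection{Paths of Small Energy}\label{ssec:energy}

For $\Sigma\succeq0$ let $|x|_\Sigma:=\min\{|w|:\Sigma^{1/2}w=x\}$, with $\min\emptyset=\infty$. The \emph{energy} of a deterministic path $f=(f_0,\dots,f_J)$ is
\[
\Ec_J(f):=\sum_{j=1}^J\Bigl(|f_j-Mf_{j-1}|^2_{Q+q^2I}+r^{-2}|Hf_j|_R^2\Bigr).
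\]
Its square root is subadditive in $f$. We use two least-squares identities. The posterior precision of $v_{0:t}$ given $y_{1:t}$ is the quadratic form $|f_0|_P^2+\Ec_t(f)$, so
\begin{equation}\label{eq:var}
\Var(a'v_t\mid y_{1:t})=\sup_{f\ne0}\frac{(a'f_t)^2}{|f_0|_P^2+\Ec_t(f)}.
\end{equation}
Next, given $v_t$, the vector $y_{t+1:t+J}$ has a law of the form $\Nc(\mathcal Ov_t,\Sigma)$. Let $O_J:=\mathcal O'\Sigma^{-1}\mathcal O$. Since $|\mathcal Oe|_\Sigma^2$ is the least squared norm of standardized noises whose effect on the data cancels $\mathcal Oe$,
\begin{equation}\label{eq:fisher}
e'O_Je=\min\{\Ec_J(f):f_0=e\}.
\end{equation}

\begin{lemma}\label{lem:paths}
Let $J\ge0$.
\begin{enumerate}
\item[(i)] For every $e\in\R^d$ there is a path with $f_0=e$ and $\Ec_J(f)\le C\eps^{-2}|e|^2$.
\item[(ii)] For every $x\in\R^n$ there is a path with $\Lambda f_J=x$, $\Lambda f_0=A^{-J}x$ and $|f_0|^2+\Ec_J(f)\le C|x|^2$.
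\item[(iii)] If $\Lambda e=0$, there is a path with $f_0=e$ and $\Ec_J(f)\le C(1+J)^{2d}|e|^2$. If no zero lies on the unit circle, the factor $(1+J)^{2d}$ can be removed.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $f_j=(M-QG_2)^je$ if $\eps=r$. If $\eps=q$, take $f_j=0$ for $j\ge1$.

For the other two parts, consider a step of the form $f_j=Ff_{j-1}+Dw$. Then $Hf_j=0$, and $f_j-Mf_{j-1}=-KHMf_{j-1}+Dw$ lies in the range of $Q$. Such a step contributes at most $C(|f_{j-1}|^2+|f_j|^2)$ to the energy, whatever $q$ and $r$ are.

For (ii), let $\mathcal U$ be the spectral subspace of $F$ for the eigenvalues of modulus greater than one. By \eqref{eq:Lambda}, $\Lambda$ vanishes on the complementary spectral subspace, so it has a right inverse $G:\R^n\to\mathcal U$. The inverse of $F$ on $\mathcal U$ is stable, and the path $f_j=(F|_{\mathcal U})^{j-J}Gx$ has the stated properties.

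For (iii), the pair $(F,D)$ is controllable on $\mathcal V$. By pole placement there is a matrix $G_3$ such that $F+DG_3$ is stable on $\mathcal V$. This matrix preserves $\ker\Lambda$ and induces the same map as $F$ on $\R^d/\mathcal V$. Its eigenvalues on $\ker\Lambda$ are therefore those on $\mathcal V$ together with the zeros of modulus at most one. The path $f_j=(F+DG_3)^je$ thus satisfies $|f_j|\le C(1+j)^{d-1}|e|$, and it decays geometrically if no zero has modulus one.
\end{proof}

\subsection{Information in Future Data}\label{ssec:info}

\begin{theorem}\label{thm:info}
Under Assumption \ref{ass}, for all $t,J\ge0$,
\[
\log\Phi(J)-C\le\I(v_t;y_{t+1:t+J}\mid y_{1:t})\le\log\Phi(J)+C+d^2\log(1+J).
\]
If no zero lies on the unit circle, the last term can be removed. Moreover, for $t\ge1$,
\[
\bigl|\I(v_t;y_t\mid y_{1:t-1})-k\log(1/r)\bigr|\le C.
\]
\end{theorem}

\begin{proof}
The predictor $\hat v_{t+1}=M\hat v_t+G_1(y_t-H\hat v_t)$, started at $\hat v_1=0$, has bounded error covariance. Hence $P_t:=\Cov(v_t\mid y_{1:t})\preceq CI$, and $HQH'\preceq\Cov(y_t\mid y_{1:t-1})\preceq CI$. The last claim follows, because $\Cov(y_t\mid v_t)=r^2R$.

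\emph{Lower bound.} We may assume $n\ge1$. Let $x_t:=\Lambda v_t$. For $a\in\R^n$, insert in \eqref{eq:var} the path of Lemma \ref{lem:paths}(ii) with $J=t$ and $x=a$. This gives $\Var(a'x_t\mid y_{1:t})\ge c|a|^2$, that is,
\begin{equation}\label{eq:past}
\Cov(x_t\mid y_{1:t})\succeq cI .
\end{equation}
On the other hand, $v_j=Fv_{j-1}+(I-KH)\xi_j+K(y_j-\zeta_j)$, so
\[
x_j=Ax_{j-1}+\Lambda Ky_j+\eta_j,\qquad\eta_j:=\Lambda(I-KH)\xi_j-\Lambda K\zeta_j .
\]
Since $\Lambda(I-KH)Q=\Lambda D=0$, we have $\Cov(\eta_j)\preceq C\eps^2I$. Solving backward in time,
\[
x_t=A^{-J}x_{t+J}-\sum_{j=1}^JA^{-j}(\Lambda Ky_{t+j}+\eta_{t+j}).
\]
Estimate $x_t$ from this formula by dropping the $\eta_{t+j}$ and replacing $x_{t+J}$ by its mean given $y_{1:t+J}$. The conditional mean does at least as well, so
\begin{equation}\label{eq:future}
\Cov(x_t\mid y_{1:t+J})\preceq2A^{-J}\Lambda P_{t+J}\Lambda'(A^{-J})'+C\eps^2I\preceq CV_J .
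\end{equation}
By data processing, \eqref{eq:past} and \eqref{eq:future},
\[
\I(v_t;y_{t+1:t+J}\mid y_{1:t})\ge\frac12\log\frac{\det\Cov(x_t\mid y_{1:t})}{\det\Cov(x_t\mid y_{1:t+J})}\ge\log\Phi(J)-C .
\]

\emph{Upper bound.} Given $e\in\R^d$, put $a_1:=\eps V_J^{-1}\Lambda e$ and $a_2:=(A^{-J})'V_J^{-1}\Lambda e$. Then
\[
\Lambda e=\eps a_1+A^{-J}a_2,\qquad|a_1|^2+|a_2|^2=|\Lambda e|_{V_J}^2 .
\]
We split $e$ into three parts, the first two of which are absent if $n=0$. The first is $e_1:=\eps Ga_1$, where $G$ is a fixed right inverse of $\Lambda$. By Lemma \ref{lem:paths}(i), it starts a path of energy at most $C|a_1|^2$. The second, $e_2$, is the initial point of the path of Lemma \ref{lem:paths}(ii) with $x=a_2$, whose energy is at most $C|a_2|^2$. The remainder $e_3:=e-e_1-e_2$ satisfies $\Lambda e_3=0$ and $|e_3|\le|e|+C(|a_1|+|a_2|)$, so Lemma \ref{lem:paths}(iii) applies to it. Adding the three paths and using \eqref{eq:fisher},
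\[
O_J\preceq C(1+J)^{2d}\bigl(I+\Lambda'V_J^{-1}\Lambda\bigr).
\]
The mutual information equals $\frac12\log\det(I+P_tO_J)$, with $P_t\preceq CI$. Finally,
\[
\det(I+\Lambda'V_J^{-1}\Lambda)=\frac{\det(V_J+\Lambda\Lambda')}{\det V_J}\le C\Phi(J)^2 .
\]
This proves the upper bound. The factor $(1+J)^{2d}$ is absent when no zero lies on the unit circle.
\end{proof}

\section{Particle Filtering in Small Noise Regime}\label{sec:4}

Subsection \ref{ssec:main} combines the previous two sections. Subsection \ref{ssec:current} shows that the failure of the standard and optimal filters reaches the current state, and Subsection \ref{ssec:examples} gives examples.

\subsection{Required Sample Size}\label{ssec:main}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and suppose that no zero lies on the unit circle. For $-1\le L<T$ set
\[N_\star:=\Phi(T)/\Phi(L).\]
\begin{enumerate}
\item[(i)] For $0<\alpha<1$, the filter with lookahead $L$ satisfies
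\[
\err+\E\min\{1,(Z^N-1)^2\}\le C_\alpha\bigl(1+(T-T_\eps)_+\bigr)^{1/2}\Bigl(\frac{N_\star}N\Bigr)^{\alpha/2}.
\]
\item[(ii)] For each $\delta\in(0,1)$ there is $c_\delta>0$ such that every method with lookahead $L$ and $N\le c_\delta N_\star$ particles has $\err\ge4-\delta$. If the method is properly weighted, then also $\Prob(Z^N<\delta)\ge1-\delta$.
\end{enumerate}
The constants $C_\alpha$ and $c_\delta$ do not depend on $q,r,T,L$ or $N$.
\end{theorem}

\begin{proof}
For $L\ge0$ the chain rule gives
\[
\I_t=\I(v_t;y_{t+1:T}\mid y_{1:t})-\I(v_t;y_{t+1:t+L}\mid y_{1:t}).
\]
For $L=-1$ it gives $\I_t=\I(v_t;y_{t+1:T}\mid y_{1:t})+\I(v_t;y_t\mid y_{1:t-1})$. In both cases Theorem \ref{thm:info} yields
\begin{equation}\label{eq:It}
e^{\I_t}\asymp\frac{\Phi(T-t)}{\Phi(L)},\qquad t\in\Tc .
\end{equation}
Part (i) now follows from Proposition \ref{prop:suff} and Lemma \ref{lem:Phi}.

For (ii), let $t\in\{0,1\}$ be the first element of $\Tc$. Then $e^{\I_t}\asymp N_\star$ by Lemma \ref{lem:Phi}. Take $\Bc$ from Proposition \ref{prop:nec}, and let $\varphi$ equal $1$ if $v_t\in\Bc$ and $-1$ otherwise. Then
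\[
\err\ge4\bigl(1-de^{-\kappa^2/2}\bigr)_+^2\bigl(1-C\kappa^dN/N_\star\bigr).
\]
Choose first $\kappa$ large and then $c_\delta$ small, here and in \eqref{eq:Zsmall} with $a=\delta$.
\end{proof}

For $T\le T_\eps$ the two parts match up to constants, and the case $T=T_\eps$ gives \eqref{eq:summary}. For longer horizons the lower bound persists, and the sufficient sample size exceeds it by a factor of order at most $T^{1/\alpha}$. We do not claim that this factor is optimal. By \eqref{eq:It}, the same obstruction is present at every $t\in\Tc$ with $t\le T-T_\eps$, so it is not an effect of the initialization.

At the level of exponents, zeros on the unit circle can be allowed.

\begin{corollary}\label{cor:exponent}
Let Assumption \ref{ass} hold, and let $r\to0$ with $q\le r$. Suppose that $0\le L<T=r^{-o(1)}$, and that $T/\log(1/r)\to\tau$ and $L/\log(1/r)\to\ell$ in $[0,\infty]$. Set
\[
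\Gamma:=\sum_{j=1}^n\Bigl(\min\{1,\tau\log|z_j|\}-\min\{1,\ell\log|z_j|\}\Bigr),
\]
and fix $\delta>0$. If $N\ge r^{-\Gamma-\delta}$, then $\err\to0$ for the filter with lookahead $L$. If $N\le r^{-\Gamma+\delta}$, then $\err\to4$ for every method with lookahead $L$. For $L=-1$ the same holds with $\ell=0$ and with $\Gamma+k$ in place of $\Gamma$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:info}, relation \eqref{eq:It} holds for every model up to a factor $(1+T)^{d^2}=r^{-o(1)}$. By \eqref{eq:Phiapprox}, $N_\star=r^{-\Gamma+o(1)}$, with an extra factor $r^{-k}$ if $L=-1$. The proof of Theorem \ref{thm:main} then applies.
\end{proof}

Thus, over horizons that are long compared with $\log(1/r)$ but subpolynomial in $1/r$, the exponent zero of the one-step optimal proposal survives if and only if $n=0$. For $n\ge1$, a lookahead of $o(\log(1/r))$ steps leaves the exponent equal to $n$. It is restored to zero exactly when $\ell\ge1/\log\min_j|z_j|$.

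\subsection{Standard and Optimal Proposal at the Current Time}\label{ssec:current}

The test function in Theorem \ref{thm:main}(ii) involves a past state. One might hope that the filters still approximate the current state with far fewer particles. The next two results show that they can save at most a logarithmic factor at the horizon $T_\eps$.

\begin{proposition}[Standard Proposal]\label{prop:std}
Let Assumption \ref{ass} hold and let $0<\delta<1/2$. With probability at least
\[
1-\delta-C\bigl(T\log(N/\delta)\bigr)^{d/2}\,\frac{Nr^k}{\Phi(T)},
\]
there is a time $s\le T$ at which the current states of all particles of the standard filter lie in a set, determined by $y_{1:s}$, that has probability at most $\delta$ under the law of $v_s$ given $y_{1:s}$.
\end{proposition}

\begin{proof}
For $L=-1$, Theorem \ref{thm:info} and Lemma \ref{lem:Phi} give $e^{\I_1}\ge cr^{-k}\Phi(T)$. Apply \eqref{eq:Zsmall} with $t=1$, $a=(\delta/N)^T$ and $\kappa^2=2\log(d/(a\delta))$. With the stated probability $Z_T<(\delta/N)^T$, and then one of the $T$ factors of $Z_T$ is less than $\delta/N$. At that step $g_s(X_s^{(i)})<\delta$ for all $i$. The function $g_s$ is the density of the law of $v_s$ given $y_{1:s}$ with respect to its law given $y_{1:s-1}$. So $\{g_s<\delta\}$ has probability at most $\delta$ under the former.
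\end{proof}

\begin{theorem}[Optimal Proposal]\label{thm:opt}
Let Assumption \ref{ass} hold with $n\ge1$, and suppose that $F$ has no eigenvalue of modulus one. Draw $v_0^{(1)},\dots,v_0^{(N)}$ from the prior, independently of the signal. At each time $t$, draw $v_t^{(i)}$ from the optimal proposal started at a parent that is selected, by any rule, among the particles at time $t-1$. There is $\eps_0>0$, depending only on $M,H,Q,R$, such that for $\eps\le\eps_0$, $\kappa\ge1$ and $b:=\kappa\sqrt{\log(2N)}$,
\[
\Prob\Bigl(\min_i|v_T^{(i)}-v_T|\le b\Bigr)\le\frac C\kappa+\frac{Cb^nN}{\Phi(T)} .
\]
In particular, if $\eps\to0$, $T\ge T_\eps$ and $N=o\bigl(\eps^{-n}(\log\frac1\eps)^{-n/2}\bigr)$, then the distance from the signal to the nearest particle tends to infinity in probability.
\end{theorem}

\begin{proof}
The optimal proposal from $u$ is $\Nc(\widetilde Fu+\widetilde Ky_t,\widetilde D)$, where, with $\widetilde Q:=Q+q^2I$,
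\[
\widetilde K:=\widetilde QH'(H\widetilde QH'+r^2R)^{-1},\qquad\widetilde F:=(I-\widetilde KH)M,\qquad\widetilde D:=(I-\widetilde KH)\widetilde Q .
\]
Since $HQH'\succ0$, we have $\|\widetilde F-F\|+\|\widetilde D-D\|\le C\eps^2$. In particular $\Lambda\widetilde D\Lambda'\preceq C\eps^2I$.

Let $\omega_t^{(i)}\sim\Nc(0,\widetilde D)$ be the noise given to particle $i$ at time $t$. The signal obeys the same recursion, $v_t=\widetilde Fv_{t-1}+\widetilde Ky_t+\omega_t$, with $\omega_t\sim\Nc(0,\widetilde D)$. Define $W_0:=\max_i|v_0^{(i)}-v_0|$ and
\[
W_t:=\max_i\Bigl(|\omega_t^{(i)}-\omega_t|+\eps^{-1}|\Lambda(\omega_t^{(i)}-\omega_t)|\Bigr),\qquad t\ge1 .
\]
The Gaussian maximal inequality gives $\E W_t\le C\sqrt{\log(2N)}$ for all $t\ge0$.

Fix a particle at time $T$, and let $e_t$ be the difference between its ancestor at time $t$ and $v_t$. Then
\[
e_t=\widetilde Fe_{t-1}+\Delta_t,\qquad|\Delta_t|\le W_t,\qquad|\Lambda\Delta_t|\le\eps W_t .
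\]
For some $\beta<1$ and all $\eps\le\eps_0$, the spectrum of $\widetilde F$ avoids the annulus $\beta\le|z|\le1/\beta$, and the resolvent is uniformly bounded there. By Cauchy's formula, the $j$th power of $\widetilde F$ on its stable subspace and its $(-j)$th power on its unstable subspace, composed with the spectral projections, have norms at most $C\beta^j$. Solving for the stable part of $e_t$ forward from time $0$ and for the unstable part backward from time $T$ gives
\[
|e_t|\le C\Bigl(|e_T|+\sum_{j=0}^T\beta^{|t-j|}W_j\Bigr).
\]
By \eqref{eq:Lambda},
\[
\Lambda e_0=A^{-T}\Lambda e_T-\sum_{t=1}^TA^{-t}\Lambda\bigl((\widetilde F-F)e_{t-1}+\Delta_t\bigr).
\]
The sum has norm at most $C\eps(|e_T|+W)$, where
\[
W:=\sum_{t=1}^T\theta^t\Bigl(W_t+\sum_{j=0}^T\beta^{|t-1-j|}W_j\Bigr).
\]
The variable $W$ is the same for all particles, and $\Prob(W>b)\le C/\kappa$ by Markov's inequality.

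If $W\le b$ and $|e_T|\le b$, then $\Lambda e_0=\eps a_1+A^{-T}a_2$ with $|a_1|,|a_2|\le Cb$. Hence $\Lambda e_0$ lies in the ellipsoid $\{|x|_{V_T}\le Cb\}$, whose volume is at most $Cb^n/\Phi(T)$. The vector $\Lambda v_0$ has a bounded density and is independent of the initial particles. A union bound over these $N$ particles proves the inequality. For the last claim, let $\kappa\to\infty$ sufficiently slowly.
\end{proof}

\subsection{Examples}\label{ssec:examples}

\begin{example}[Nondegenerate model noise]
If $Q\succ0$, the range of $D$ is $\ker H$, which contains the range of $F$. All zeros therefore vanish. For a detectable model, Theorem \ref{thm:main}(i) shows that order $T^{1/\alpha}$ particles suffice for the optimal filter, uniformly in $r$. So for a fixed positive definite $Q$, the conclusion of \cite[Proposition 4.2]{SW} extends to every horizon.
\end{example}

\begin{example}[The exponent as a winding number]\label{ex:winding}
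Let $Q=BB'$ with $B\in\R^{d\times k}$ and $HB$ invertible. Then $K=B(HB)^{-1}$ and $D=0$, so the zeros are the eigenvalues of $F$. The spectral hypotheses of Theorems \ref{thm:main} and \ref{thm:opt} then coincide. The matrix determinant lemma gives
\[
\det\bigl(H(I-wM)^{-1}B\bigr)=\det(HB)\,\frac{\det(I-wF)}{\det(I-wM)} .
\]
If $M$ is stable and no zero lies on the unit circle, $n$ is therefore the winding number of the left side about the origin as $w$ traverses that circle. In particular, it is unchanged by small perturbations of $M$, $H$ and $B$.
\end{example}

\begin{example}[Scalar data with the largest exponent]
Let $d\ge2$ and $v_t=(w_t,\dots,w_{t-d+1})'$, where the $w_t$ are independent standard Gaussians. Thus $M$ is a shift, $P=I$ and $q=0$. With $R=1$, observe
\[
y_t=w_t+2w_{t-d+1}+\zeta_t .
\]
The nonzero zeros solve $z^{d-1}=-2$, so $n=d-1$. At the horizon $T_\eps$, the optimal filter needs order $r^{-(d-1)}$ particles and the standard filter needs order $r^{-d}$. No single step reveals this. By \eqref{eq:rho}, the optimal proposal started from the exact filtering distribution satisfies
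\[
\E\,d_{\chi^2}+1=\frac{\Var(y_t\mid y_{1:t-1})}{\Var(y_t\mid v_{t-1})}\le\frac{5+r^2}{1+r^2}\le5
\]
for all $t$, $r$ and $d$. Nor does the law of the data reveal it, since the model $y_t=2w_t+w_{t-d+1}+\zeta_t$ generates data with the same law and has $n=0$.

The exponents are unchanged if we take $q=r$ and, by Example \ref{ex:winding}, if we perturb $M$ slightly to make it invertible. For each $r>0$, the resulting model meets all the rank and positivity assumptions of \cite[Section 4.1]{SW}.
\end{example}

\begin{example}[Tracking]
Observe the position of an object whose jerk is constant on each unit time interval, with independent standard Gaussian values. Then $Q=BB'$ and
\[
M=\begin{pmatrix}1&1&1/2\\0&1&1\\0&0&1\end{pmatrix},\qquad
B=\begin{pmatrix}1/6\\1/2\\1\end{pmatrix},\qquad H=\begin{pmatrix}1&0&0\end{pmatrix}.
\]
The model is controllable and observable, and $H(I-wM)^{-1}B=(1+4w+w^2)/(6(1-w)^3)$. Its nonzero zeros are the sampling zeros $-2\pm\sqrt3$ of \cite{AHS}, so $n=1$. For $q\le r$, at the horizon $T_\eps$, the standard filter needs order $r^{-2}$ particles and the optimal filter needs order $r^{-1}$. Lookahead $L$ reduces the latter to order $\max\{1,r^{-1}(2+\sqrt3)^{-L}\}$, and no method with that lookahead does better.
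\end{example}

\begin{thebibliography}{99}
\bibitem{APSS} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science} 32, 2017.
\bibitem{AHS} K. J. \AA str\"om, P. Hagander and J. Sternby. Zeros of sampled systems. \emph{Automatica} 20, 1984.
\bibitem{BSMK} J. H. Braslavsky, M. M. Seron, D. Q. Mayne and P. V. Kokotovi\'c. Limiting performance of optimal linear filters. \emph{Automatica} 35, 1999.
\bibitem{CD} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability} 28, 2018.
\bibitem{DM} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{DBS} A. Doucet, M. Briers and S. S\'en\'ecal. Efficient block sampling strategies for sequential Monte Carlo methods. \emph{Journal of Computational and Graphical Statistics} 15, 2006.
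\bibitem{DH} A. Duel-Hallen and C. Heegard. Delayed decision-feedback sequence estimation. \emph{IEEE Transactions on Communications} 37, 1989.
\bibitem{FRSW} J. Fern\'andez-Villaverde, J. F. Rubio-Ram\'irez, T. J. Sargent and M. W. Watson. ABCs (and Ds) of understanding VARs. \emph{American Economic Review} 97, 2007.
\bibitem{Gol} N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
\bibitem{JD} A. M. Johansen and A. Doucet. A note on auxiliary particle filters. \emph{Statistics and Probability Letters} 78, 2008.
\bibitem{KS} D. Kelly and A. M. Stuart. Ergodicity and accuracy of optimal particle filters for Bayesian data assimilation. arXiv:1611.08761, 2016.
\bibitem{KwS} H. Kwakernaak and R. Sivan. The maximally achievable accuracy of linear optimal regulators and linear optimal filters. \emph{IEEE Transactions on Automatic Control} 17, 1972.
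\bibitem{LCL} M. Lin, R. Chen and J. S. Liu. Lookahead strategies for sequential Monte Carlo. \emph{Statistical Science} 28, 2013.
\bibitem{Mag} J. Magland. Computing the entropy rate of a quantized stationary Gaussian process. arXiv:2609.18784, 2026.
\bibitem{MC} M. Morzfeld and A. J. Chorin. Implicit particle filtering for models with partial noise, and an application to geomagnetic data assimilation. \emph{Nonlinear Processes in Geophysics} 19, 2012.
\bibitem{PS} M. K. Pitt and N. Shephard. Filtering via simulation: auxiliary particle filters. \emph{Journal of the American Statistical Association} 94, 1999.
\bibitem{SW} D. Sanz-Alonso and Z. Wang. Bayesian update with importance sampling: required sample size. arXiv:2009.10831, 2020.
\bibitem{SBM} C. Snyder, T. Bengtsson and M. Morzfeld. Performance bounds for particle filters using the optimal proposal. \emph{Monthly Weather Review} 143, 2015.
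\bibitem{ZBCJK} A. Zhumekenov, A. Beskos, D. Crisan, A. Jasra and N. Kantas. Particle filtering for a class of state-space models with low and degenerate observational noise. arXiv:2601.08411, 2026.
\end{thebibliography}

\end{document}
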